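# Structural Balance on Sparse Networks: Every Local, Neutral, Imbalance-Driven Reciprocal Rule Is Exponentially Slow in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Chen, Friedkin and Dörfler proved that their symmetry-influence-homophily (SIH) dynamics almost surely reaches triad-wise structural balance on every network. We ask whether this can be improved to a subexponential time bound, possibly after redesigning the update probabilities. Consider any rule that reverses one link at a time in both directions, and that can reverse exactly the links of negative triads. Its probabilities may depend arbitrarily on the topology and cycle signs within a bounded distance. For every such rule we construct connected $n$-node networks, of maximum degree 16 and with at most three triads per link, on which the expected time to balance is $\mathrm e^{\Theta(n)}$ from every unbalanced state. For the SIH dynamics itself, with uniform selections and any positive parameters, the same holds with two triads per link. The numbers three and two are optimal, and the first result fails if the rule may be non-local or may favour friendship.

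## 1 Introduction

**Motivation and problem description.** In structural balance theory [4, 9], people revise friendships and enmities in order to remove negative triads. Mei, Chen, Friedkin and Dörfler [13] turned this principle into a model for networks of arbitrary topology, the SIH dynamics. They proved that it is almost surely absorbed in a triad-wise balanced state [13, Theorem 4.5]. Their proof exhibits a short sequence of updates leading to balance and waits for chance to produce it.

That argument depends only on which updates are possible, so it leaves much freedom of design. Individuals could prefer updates that remove many negative triads, or push nearby negative triads towards each other. They could optimize over a large neighbourhood and make all other moves extremely rare. Does some such design reach balance quickly on all networks of bounded degree?

A strong preference for friendship does, by steering towards a balanced state known in advance. The SIH mechanisms have no such preference, since they react only to the signs of cycles. We show that, when changes are reciprocated at once, no local design with this neutrality is fast.

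**Literature review.** Antal, Krapivsky and Redner [2] argued non-rigorously that their local triad dynamics is very slow on complete graphs unless it favours friendship. Radicchi et al. [15] related this dynamics to random-walk algorithms for XOR-SAT. Istrate [10] proved a polynomial upper bound for its unbiased version when every link lies in two triads. Chatterjee et al. [5] designed a greedier dynamics that always converges on complete graphs, and noted that it can cycle forever on other networks.

The closest lower bound known to us is due to Istrate, Bonchiş and Marin [11]. They show that the plain random walk for XOR-SAT is exponentially slow under a drift condition, which they verify for complete 5-uniform systems. That result concerns one specified rule. Yung [16] treats a class of local algorithms for random XOR-SAT, but those algorithms set each variable only once. We know of no earlier exponential bound that covers arbitrary neutral local probabilities.

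Several ingredients below are borrowed. That arbitrarily weak branching should overcome pair annihilation in high dimension is a prediction from physics [3]. Proving long survival through disjoint trees attached to the occupied set follows work on the contact process [14]. Superposition modulo 2 is the basic tool for cancellative systems [8]. For Cheeger's inequality and mass transport, see [12].

**Contributions.** Firstly, every reciprocal rule that is local, neutral and imbalance-driven (Definition 2.2) is shown to be exponentially slow on some networks of maximum degree 16. The networks depend on the rule. Reversing a single link of a balanced state already makes the expected time exponential.

Secondly, the SIH dynamics is shown to be exponentially slow, for all positive parameters, on one family of 8-regular networks with two triads per link. With immediate reciprocation the same networks are balanced in polynomial time. The slowness is therefore caused by temporarily asymmetric appraisals.

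Thirdly, we show that the exponential order and the numbers of triads per link are optimal, and that neither locality nor neutrality can be dropped.

**Organization.** Section 2 fixes the definitions, Section 3 states the results, and Section 4 constructs the networks. Section 5 concludes. Proofs are in the Appendix.

## 2 Notations and Definitions

A *network* is a simple undirected graph $G$ with $n$ nodes and $m$ links. A *triad* is a 3-clique. Each link $\{i,j\}$ has two *arcs*, $(i,j)$ and $(j,i)$. A *state* $X$ gives each arc a sign $X_{ij}\in\{-1,1\}$. States are the bilateral appraisal matrices of [13] with topology $G$.

A link is *symmetric* if $X_{ij}=X_{ji}$. A triad with symmetric links is *negative* if the product of their signs is $-1$. A triad is *unbalanced* if it is negative or has an asymmetric link. A state is (triad-wise) *balanced* if all links are symmetric and no triad is negative. We write $\tau$ for the number of steps until the state is balanced.

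**Definition 2.1 (SIH dynamics [13]).** Fix $p_1,p_2,p_3>0$ with sum 1. Each step selects an arc $(i,j)$ and a common neighbour $k$ of $i$ and $j$. We take both selections to be uniform. Then $X_{ij}$ is replaced by

- $X_{ji}$ with probability $p_1$ (symmetry),
- $X_{ik}X_{kj}$ with probability $p_2$ (influence),
- $X_{ik}X_{jk}$ with probability $p_3$ (homophily).

If there is no common neighbour, symmetry is used.

**Definition 2.2 (Admissible rules).** A *reciprocal rule* acts on states whose links are all symmetric. Each step selects a uniform link $e$ and *flips* it, that is, reverses both its arcs, with probability $f(G,X,e)$. The rule is *admissible* if it has the following properties.

- **R1 (Local).** For some $r\ge1$, $f$ depends only on the isomorphism class of the signed subgraph induced by the nodes within distance $r$ of $e$, with $e$ marked.
- **R2 (Neutral).** $f$ is invariant under every *switching* $X_{ij}\mapsto s_is_jX_{ij}$, where $s_i\in\{-1,1\}$.
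- **R3 (Imbalance-driven).** $f>0$ if and only if $e$ lies in a negative triad.

Property R2 means that the rule sees signs only through the signs of cycles [17]. Property R3 means that its possible moves are those of influence and homophily. For example, the *reciprocal SIH rule* lets $f$ be the fraction of the triads through $e$ that are negative, with $f=0$ if $e$ is in no triad.

**Definition 2.3 (Exponentially slow).** A dynamics is *exponentially slow* on a sequence of networks with $n\to\infty$ if, for some $c>0$, all but finitely many of the networks satisfy the following.

- **S1.** From every unbalanced state, $\mathbb E\tau\ge \mathrm e^{cn}$.
- **S2.** Start from the all-negative state or from a uniformly random state. With probability at least $1-\mathrm e^{-cn}$, at least $cn$ triads are unbalanced at each of the first $\mathrm e^{cn}$ steps.

## 3 Time to Triad-Wise Structural Balance

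### 3.1 Lower bounds

**Theorem 3.1 (No admissible rule is fast).** Every admissible rule is exponentially slow on some sequence of connected networks of maximum degree 16 in which each link lies in two or three triads.

**Theorem 3.2 (Two triads per link suffice for SIH).** There is a sequence of connected 8-regular networks, with each link in exactly two triads, on which the SIH dynamics is exponentially slow for every choice of $p_1,p_2,p_3>0$.

The constant $c$ depends on the rule or on the parameters. Two-faction balance implies triad-wise balance [13, Fact 3.1], so both bounds also apply to the time to two-faction balance.

### 3.2 Sharpness

**Proposition 3.3 (Upper bounds).** The following hold from every initial state.

1. On networks of bounded degree, the SIH dynamics and every admissible rule satisfy $\mathbb E\tau\le \mathrm e^{O(n)}$.
2. With at most one triad per link, the SIH dynamics satisfies $\mathbb E\tau=O(m^2)$. With at most two, $\mathbb E\tau$ is polynomial in $m$ for the reciprocal SIH rule.
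3. For each $d\ge1$, some rule satisfying R1 and R3 has $\mathbb E\tau\le3m^2$ on all networks with at most $d$ triads per link.
4. Some rule satisfying R2 and R3 has $\mathbb E\tau\le3m^2$ on all networks.

The second statement in part 2 is essentially Istrate's [10].

## 4 Construction of Slow Networks

We treat the *rule case* (Theorem 3.1) and the *SIH case* (Theorem 3.2) together.

### 4.1 The networks

The snub cube is a polyhedron with 32 triangular and 6 square faces. Each vertex lies on one square and four triangles, and every 3-clique of its graph is a face. Remove the squares and number the six boundary cycles, called *rims*. Subdivide each of the 32 *large triangles* into $b^2$ small ones by lines parallel to its sides. The result is a *block*.

We next choose $b$ and a base graph $\Gamma_0$.

- **SIH case.** Let $b=1$ and $\Gamma_0=K_{6,6}$, with a proper edge colouring by $1,\dots,6$.
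- **Rule case.** Take $b>3(r+1)$ so large that some large triangle contains a regular lattice hexagon of side $4r+4$ at distance more than $4r+4$ from its boundary. Fix this hexagon. Let $L\ge4$ be an even integer, chosen in Appendix D. Let $\Lambda$ be a connected bipartite 6-regular graph of girth at least $L$ (see [6], passing to a bipartite double cover if necessary), with a proper edge colouring by $1,\dots,6$. Form $\Gamma_0$ from three copies of $\Lambda$ by identifying the three copies of one vertex.

Let $\Gamma$ be a *cover* of $\Gamma_0$, that is, a graph mapped onto $\Gamma_0$ bijectively on the edges at each vertex. Its vertices are called *cells*, and distances between cells are measured in $\Gamma$.

An *ordinary* cell, of degree 6, receives one block. A *triple* cell, of degree 18, receives three blocks, one for each copy of $\Lambda$. In each of these three blocks, delete the interior of the fixed hexagon, and then identify the three boundary cycles. The resulting cycle is the *junction* of the cell. It has $J=24(r+1)$ links, each lying in one triangle of each block.

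Finally, each edge of $\Gamma$ of colour $a$ glues together the rims numbered $a$ of the corresponding two blocks, by the identity map. This defines the network $G(\Gamma)$.

Its triads are exactly the remaining small triangles. Indeed, before subdivision each node lies on one rim, hence on one edge of $\Gamma$, and adjacent nodes lie on edges that meet. Since $\Gamma$ has no triangle, every 3-clique lies in one block. Subdivision creates no other 3-cliques, and neither does gluing along the junctions, which are induced cycles.

Thus junction links lie in three triads and all other links in two. Original nodes have degree 8, junction nodes have degree at most $2+3\cdot3=11$, and all other nodes have degree 6. In particular, all degrees are within the bound 16 of Theorem 3.1.

A *sheet* is a maximal union of blocks connected through rims. In the universal cover, every sheet, with its hexagons filled in again, is a copy of one infinite surface $S$. The cells of $S$ form the 6-regular tree. The colour-preserving automorphisms of this tree act on $S$, transitively on cells. Those preserving the bipartition form a group $W$, which acts freely on links and triads with finitely many orbits.

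**Lemma 4.1 (Sparse covers).** There are constants $\delta_j>0$ and a sequence of finite connected covers $\Gamma$ of $\Gamma_0$, with girth tending to infinity, that have the following property. For all $j\ge1$, any $s\le\delta_j|\Gamma|$ cells span at most $(1+1/j)s$ edges.

### 4.2 Defects and cones

In the rule case, the *sites* are the triads, and a *defect* is a negative triad.

In the SIH case, fix a reference arc on each link of the block. The sites are the links and the triads. A link is a defect if it is asymmetric. A triad is a defect if its three reference arcs have product $-1$.

In both cases a state is balanced exactly when it has no defect. A cell is *occupied* if it contains a defect.

We pass to continuous time. Each link (each arc in the SIH case) has a Poisson clock of rate 1, whose rings carry independent marks for the random choices. The defect set $A_t$ is a Markov process by Lemma B.1. On the universal cover, every finite set of sites is the defect set of some state, because a triad can be toggled by flipping the links crossed by a path to infinity.

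Deleting an edge $uv$ of the universal cover leaves two trees. The one containing $v$ is the *cone* with *root* $v$, *hanging from* $u$. Its root has depth 1. A cone is *empty* if none of its cells is occupied. We write $A\cap K$ for the defects lying in cells of $K$.

**Definition 4.2 (Cone property).** The *cone property* holds if for every $M$ there is $T$ such that
$$\mathbb E|A_T\cap K|\ge M$$
for every finite $A_0$ on the universal cover and every empty cone $K$ hanging from an occupied cell.

**Proposition 4.3 (From cones to finite networks).** If the cone property holds, the dynamics is exponentially slow on the networks $G(\Gamma)$ given by Lemma 4.1.

**Proposition 4.4 (Cones for admissible rules).** Every admissible rule has the cone property for a suitable $L$.

**Proposition 4.5 (Cones for SIH).** The SIH dynamics has the cone property for all $p_1,p_2,p_3>0$.

These three propositions prove Theorems 3.1 and 3.2.

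**Remark 4.6.** A neutral local rule cannot tell where a lone defect came from, so the defect escapes through the tree-like sheet. At a junction, parity prevents it from disappearing, and with a small fixed probability it splits in two. Spacing the junctions far apart makes all losses rarer than the splits.

## 5 Conclusion

The almost-sure convergence theorem of [13] cannot be strengthened to a subexponential bound, even with two triads per link. With three triads per link, immediate reciprocation does not help, whatever positive, neutral, local probabilities are used.

Three questions remain open. Our argument does not cover rules that forbid some flips in negative triads. It does not cover rules with additional memory, such as opinions or a state-dependent use of asymmetric links. We also do not know whether Theorem 3.1 holds within the networks of [13, Theorem 3.10], on which the two notions of balance coincide.

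# Appendix

Constants $c,C>0$ may change from line to line. They may depend on the dynamics, but not on the cover or the initial state.

## A Proof of Proposition 3.3

Call a step *effective* if it changes the state.

*Part 1.* Let $z\ge1$ be the number of asymmetric links plus the number of negative triads. A step is effective with probability at most $Cz/m$. Each asymmetric link and each negative triad contains a negative arc that one update can make positive. So a step lowers the number of negative arcs with probability at least $cz/m$.

Each effective step therefore does so with probability at least some $c'>0$, and at most $2m$ such steps in a row lead to balance. Hence $\mathbb E\tau\le (m/c)\,2m\,(c')^{-2m}$, where $m=O(n)$.

*Part 2.* With at most one triad per link, the links split into triads and single links that evolve autonomously. Each part is an absorbing chain with at most 64 states and is absorbed in $O(m)$ expected steps. Sum over the parts.

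With at most two triads per link, run the reciprocal SIH rule in continuous time. Negative triads perform annihilating random walks. They cross each link lying in two triads at rate $1/2$, and are killed at rate 1 at each link lying in one triad. In a component without killing their number is even, since each link is counted twice. Hitting and meeting times of these symmetric walks are polynomial [1, Chapter 14], which gives the claim.

*Part 3.* Among links of negative triads, flip negative ones with probability 1 and positive ones with probability $1/(4d)$. There are at most $2d$ times as many eligible positive links as eligible negative ones. An effective step thus lowers the number of negative links with probability at least $2/3$, and otherwise raises it by one. So there are at most $3m$ effective steps in expectation, each taking at most $m$ expected steps.

*Part 4.* Use the Hamming distance to the set of balanced states, which is invariant under switching. Every negative triad has a link whose flip lowers this distance. Flip such links with probability 1, and the other links of negative triads with probability $1/(2m)$. Conclude as in part 3. ∎

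## B Basic Estimates and Proof of Lemma 4.1

Let $\beta$ bound the number of sites in a cell. Neither $\beta$ nor the constants in Lemmas B.1 and B.2 depend on $L$.

**Lemma B.1 (Locality).** Let $e$ be a link in a cell $u$. The effect on the defect set of an update at $e$ is determined by its mark and by the defects within distance 1 of $u$. In the rule case, if $u$ is ordinary, this dependence is the same as on $S$. In the SIH case, each update acts linearly over $\mathbb F_2$.

*Proof.* In the SIH case, write signs additively. An update adds to $x_{ij}$ one of
$$x_{ij}+x_{ji},\qquad x_{ij}+x_{ik}+x_{kj},\qquad x_{ij}+x_{ik}+x_{jk}.$$
Each is a sum of defect indicators of the triad $ijk$ and its links. Reversing an arc toggles its link and, for a reference arc, the two triads through it.

In the rule case, let $B(e)$ be the subgraph seen by the rule. We find a simply connected subcomplex that contains $B(e)$ and lies within distance 1 of $u$.

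Suppose $B(e)$ contains a junction node $y$. Then it lies within graph distance $2r+1$ of $y$. In each of the three blocks, take the lattice hexagon of radius $2r+1$ about $y$, minus the deleted region. This is a disc meeting the junction in a path, since the deleted hexagon has side $4r+4$. The three discs, glued along that path, form the required complex. This case cannot occur if $u$ is ordinary.

Otherwise $B(e)$ lies in one sheet and misses its deleted hexagons. Take an original node $z$ whose barycentric coordinate at an end of $e$ is at least $1/3$. This coordinate changes by at most $1/b$ along a link, so it stays positive on $B(e)$. Hence $B(e)$ lies in the disc formed by the eight large triangles around $z$, with any hexagon filled in. A cycle of $B(e)$ cannot surround a deleted hexagon, whose diameter is too large. So $B(e)$, together with all the triads enclosed by its cycles in this disc, is the required complex.

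Two signings of a simply connected complex with the same negative triads have the same cycle signs, so they differ by a switching. Now apply R1 and R2. ∎

**Lemma B.2 (Growth, speed and expansion).**

(a) $A_t$ jumps at rate at most $12|A_t|$, and a jump changes at most three sites. Also $\mathbb E|A_t|\le C(t)|A_0|$, and $\mathbb E|A_t\cap K|^2\le C(t)$ for an initially empty cone $K$.

(b) Suppose two processes, possibly on different covers, have the same geometry, initial defects and marked clocks within distance $j$ of a cell. They differ in that cell during $[0,t]$ with probability at most $(Ct)^j/j!$. In particular, this bounds the probability that a cell with no defect within distance $j$ becomes occupied by time $t$.

(c) There is $h>0$ such that, for every finite set $D$ of triads of $S$, at least $h|D|$ links lie in exactly one triad of $D$.

*Proof.* (a) Only links of a triad that is a defect, or contains one, can change. Compare $|A_t|$ with a linear birth process. For a cone, add immigration at a bounded rate through the rim at its root.

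(b) By Lemma B.1, a first disagreement in a cell at distance less than $j$ requires a ring in that cell and an earlier disagreement in an adjacent cell. Tracing back gives a path of $j$ cells with rings at strictly ordered times. There are at most $18^j$ paths, each of probability at most $(Ct)^j/j!$. For the last claim, compare with the empty process.

(c) Let $U$ be the set of cells containing triads of $D$. At least $4|U|$ tree edges leave $U$, so at least $2|U|/3$ cells of $U$ have a neighbour outside $U$. Each such cell contains a link of the required kind, and a link lies in at most two cells. This gives at least $|U|/3\ge|D|/(3\beta)$ links. ∎

*Proof of Lemma 4.1.* Let $g=|\Gamma_0|$. Take a random $N$-fold cover, with an independent uniform matching above each edge. Any $t$ prescribed pairs are all edges with probability at most $(\mathrm e/N)^t$.

For $s\le N$ put $t=\lfloor(1+1/j)s\rfloor+1\le3s$. The probability that some $s$ cells span at least $t$ edges is at most
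$$\Big(\frac{\mathrm e gN}{s}\Big)^s\Big(\frac{\mathrm e s^2}{t}\Big)^t\Big(\frac{\mathrm e}{N}\Big)^t\le\Big[\mathrm e^7g\,(s/N)^{1/j}\Big]^s .$$
Choose $\delta_j$ so that the sum over $1\le s\le\delta_jgN$ is at most $2^{-j}$ for all $N$. By dominated convergence, the sum over all these $s$ and all $j$ tends to 0 as $N\to\infty$.

The numbers of cycles of lengths $3,\dots,\ell$ in a random cover converge jointly to independent Poisson variables [7]. So the girth exceeds any fixed $\ell$ with probability bounded away from zero for large $N$. Some cover therefore has both properties, and any of its components inherits them. ∎

## C Proof of Proposition 4.3

Here constants may depend on $L$. Note that $n$ and $|\Gamma|$ are comparable.

**Step 1: drift.** We show that there are $T,\delta>0$ such that, on all but finitely many of the networks,
$$\mathbb E|A_T|\ge4|A_0|\qquad\text{whenever }|A_0|\le\delta n.\tag{1}$$

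Take $T$ from the cone property with $M=2\beta+1$. Let $\ell$ be a large constant, and assume that the girth exceeds $4\ell+1$. Let $U$ be the set of occupied cells, and $U'$ the set of cells within distance $2\ell$ of $U$. Then $|U'|\le18^{2\ell+1}|U|$. For small $\delta$, Lemma 4.1 with $j=18^{2\ell+1}$ shows that $U'$ spans at most $|U'|+|U|$ edges.

A breadth-first forest of $U'$ rooted at $U$ has $|U'|-|U|$ edges. So there are at most $2|U|$ other edges, which we call *extra*. Each of the at least $6|U|$ half-edges at $U$ either belongs to an extra edge or starts a branch of the forest. Each end of an extra edge rules out at most one of these half-edges. Hence at least $2|U|$ branches meet no extra edge. They are unoccupied, pairwise non-adjacent, full trees of depth $2\ell$.

Fix such a branch, attached at $u\in U$. Copy the ball of radius $2\ell$ about $u$ to the universal cover, with its defects and clocks, and place no defects elsewhere. Call the resulting process $\tilde A_t$. The branch becomes the top of an empty cone $K$.

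By Lemma B.2(b), the following both hold during $[0,T]$, except with a probability $\eta_\ell$ that tends to 0 as $\ell\to\infty$:

- the two processes agree within distance $\ell$ of $u$;
- $\tilde A$ occupies no cell of depth $\ell$ in $K$.

On this event the branch contains at least $|\tilde A_T\cap K|$ defects of $A_T$. By Lemma B.2(a) and Cauchy–Schwarz, its expected number of defects is at least $M-\sqrt{C(T)\eta_\ell}$. This is at least $2\beta$ for large $\ell$. Summing over the branches and using $|U|\ge|A_0|/\beta$ gives (1).

**Step 2: concentration.** Summing Lemma B.2(b) over cells shows that one jump changes the expected number of defects, at any time up to $T$ later, by at most $C$. So the martingale $\mathbb E[\,|A_T|\mid\mathcal F_s]$ has bounded jumps. They occur at rate at most $12|A_s|\le Cn$. The variance formula and the exponential inequality for jump martingales give
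$$\operatorname{Var}|A_T|\le C|A_0|,\qquad \mathbb P\big(|A_T|\le\mathbb E|A_T|-\alpha n\big)\le \mathrm e^{-c(\alpha)n}.\tag{2}$$

**Step 3: property S2.** Suppose $|A_0|\ge\alpha n$, with $\alpha\le\delta/2$ fixed. Start a *trial* of duration $T$ whenever $|A_t|\in[\alpha n,\alpha n+3]$ and no trial is running. By (1) and (2), a trial ends with at least $2\alpha n$ defects, except with probability $\mathrm e^{-cn}$.

Each site is affected by at most six clocks, and each clock affects at most three sites. So a fixed fraction of the defects present at the start of a trial have disjoint sets of clocks. These defects are independently left untouched, each with probability at least $\mathrm e^{-6T}$. Thus at least $cn$ defects persist throughout the trial, except with probability $\mathrm e^{-cn}$.

A union bound over trials shows, after reducing $c$, that $|A_t|\ge cn$ for all $t\le \mathrm e^{cn}$ with probability at least $1-\mathrm e^{-cn}$. Steps occur at rate at least $m$, so this period contains the first $\mathrm e^{cn}$ steps except with exponentially small probability. The number of unbalanced triads is at least $|A_t|/4$.

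In the all-negative state every triad is a defect. In a random state, linearly many link-disjoint triads are defects independently with probability $1/2$. This proves S2.

**Step 4: property S1.** Let $1\le a=|A_0|\le\delta n$. By (1), (2) and Cantelli's inequality,
$$\mathbb P(|A_T|<2a)\le \frac{C}{C+4a}.$$
From any unbalanced state, successive doublings therefore reach $\delta n$ defects with probability at least
$$\prod_{i\ge0}\Big(1-\frac{C}{C+2^{i+2}}\Big)>0 .$$
Step 3 then gives S1. ∎

## D Proof of Proposition 4.4

We work on the universal cover. Constants $c,C$ do not depend on $L$ unless stated.

Flipping a non-junction link of a defect moves the defect to the adjacent triad, or destroys both if that triad is also a defect. Flipping a junction link toggles one triad in each of the three blocks.

By R1, $f$ takes finitely many values on networks of degree at most 16. By R3, every link of a defect therefore flips at a rate of at least some $f_0>0$. Consider a prescribed sequence of such flips, with no other ring in a prescribed ball. The probability that it occurs in one unit of time is bounded below in terms of its length and the radius of the ball. We call this *forcing*.

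A defect can be forced to any triad of its sheet: take a simple path of triads crossing no junction link, and move the last defect on the path to its end. If the target lies in an empty cone, that cone then contains exactly one defect.

**Lemma D.1 (A lone defect spreads out).** Let $Y_t$ be the walk of a single defect on $S$. There is $\gamma>0$ such that $\mathbb P_x(Y_t=y)\le C\mathrm e^{-\gamma t}$ for all $x,y,t$.

*Proof.* The rates $q(x,y)$ between adjacent triads lie in $[f_0,1]$ and are $W$-invariant. The quotient chain is finite and irreducible. Since $W$ acts freely, its stationary law lifts to an invariant measure $\pi$, bounded above and below.

Let $\mathcal L$ be the generator. Invariance of $\pi$, Lemma B.2(c) and Cheeger's inequality give
$$-\langle\varphi,\mathcal L\varphi\rangle_\pi=\frac12\sum_{x,y}\pi(x)q(x,y)\big(\varphi(x)-\varphi(y)\big)^2\ge\gamma\|\varphi\|_\pi^2 .$$
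Reversibility is not needed for this. The semigroup thus has norm at most $\mathrm e^{-\gamma t}$ on $\ell^2(\pi)$, which proves the claim. ∎

We use two kinds of cones that contain exactly one defect.

- The cone is an *$R$-launch* if the defect has depth $R$ and no triple cell has depth at most $L/2$.
- The cone is *$Q$-primed* if the defect's cell is adjacent to a triple cell of depth more than $2Q$.

Defects outside the cone are arbitrary, though finite in number. By the girth of $\Lambda$, distinct triple cells are at distance at least $L$.

**Lemma D.2 (Flight).** For every $\varepsilon>0$ there is $R=R(\varepsilon)$ with the following property. For every $Q$ and all sufficiently large $L$, there is $T$ such that any $R$-launch contains a $Q$-primed cone at some time in $[0,T]$ with probability at least $1-\varepsilon$.

*Proof.* Let $K$ be the launch and $x$ its defect. Let $A'_t$ be the process started from $A_0\setminus\{x\}$. Let $Y_t$ be an independent copy of the walk of Lemma D.1, started at $x$ on the filled-in sheet of $x$.

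Let $I_t$ consist of the root of $K$ and all cells of $K$ occupied by $A'$ during $[0,t]$. This is a connected subtree. By Lemma B.1, $A'_t\cup\{Y_t\}$ has the transition rates of the true process as long as $Y_t$ stays in ordinary cells at distance at least 2 from $I_t$. We couple them up to and including the first time that this fails.

*The other defects spread slowly.* The number of defects of $A'$ in $K$ increases in only two ways, each time by at most one. Either one of the $4b$ links of the root's outer rim flips, or a junction link in $I_t$ flips.

Each triple cell of $I_t$ has its $L/2-1$ nearest ancestors in $I_t$, and these paths are disjoint for distinct triple cells. So $I_t$ contains at most $2|I_t|/L$ triple cells. Moreover, $|I_t|$ grows by single cells, at rate at most $3|A'_t\cap K|$. Hence $g(t)=\mathbb E|I_t|$ satisfies
$$g(t)\le1+3\int_0^t\!\!\int_0^s\Big(4b+\frac{2J}{L}\,g(s')\Big)\,ds'\,ds .$$
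Let $g^*=\sup_{s\le t}g(s)\mathrm e^{-\gamma s/2}$, which is finite by Lemma B.2(a). For $L\ge48J/\gamma^2$ the inequality gives $g^*\le C+g^*/2$. Therefore
$$\mathbb E|I_t|\le C\mathrm e^{\gamma t/2}.\tag{3}$$

*The walk avoids them.* The probability that $Y$ visits a given triad $y$ during $[j,j+1]$ is at most $\mathrm e^3\,\mathbb P(Y_{j+1}=y)$. By independence, Lemma D.1 and (3), for integers $d,s\ge1$,
$$\mathbb P\big(\operatorname{dist}(Y_t,I_t)\le d\text{ for some }t\ge s\big)\le C\,18^{d}\sum_{j\ge s}\mathrm e^{-\gamma j}\,\mathbb E|I_{j+1}|\le C\,18^{d}\,\mathrm e^{-\gamma s/2}.\tag{4}$$

We now make five choices, each excluding an event of probability at most $\varepsilon/5$.

1. By (4), choose $s_1$ so that the distance is at least 2 from time $s_1$ on.
2. Before $s_1$, the distance is at least $R-|I_{s_1}|$ minus the number of jumps of $Y$. By (3) and Markov's inequality, choose $R$ so that it is at least 2 then as well. This choice does not depend on $Q$ or $L$.
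3. By (4), choose $s_2$ so that the distance exceeds $2Q+1$ from time $s_2$ on.
4. Take $L$ so large that $Y$ does not become adjacent to a triple cell of $K$ before $s_2$.
5. Choose $T$ so that $Y$ becomes adjacent to a triple cell by time $T$. This is possible because every cell of the sheet is within distance $\operatorname{diam}\Lambda$ of one.

Outside the excluded events, consider the first time that $Y$ is adjacent to a triple cell. The coupling still holds. The ancestor $2Q+1$ levels above $Y$ lies in $K\setminus I_t$, so the cone rooted there is disjoint from $I_t$. That cone is $Q$-primed. ∎

**Lemma D.3 (Branching).** There are $Q$, $L$, $T_1$ and $\rho>1$ with the following property. In a $Q$-primed cone one can select at most two disjoint subcones, each $Q$-primed at its own stopping time in $[1,T_1]$, so that the expected number selected is at least $\rho$.

*Proof.* Let $K$ be the cone and $v$ the triple cell next to its defect. Put $R_0=R(1/4)$.

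*Two launches with fixed probability.* Force the defect to a triad containing a junction link of $v$, and flip that link. This leaves one defect in each of the other two blocks. Force each of them to depth $R_0$ in a child cone of $v$ attached to its block.

Thus the event $\mathcal E$ that $K$ contains two disjoint $R_0$-launches at time 1 has probability at least some $\theta>0$, independent of $Q$ and $L$. Put $\varepsilon=\theta/8$ and $R=R(\varepsilon)$.

*One launch with high probability.* Assume $L\ge2Q$. Let $B$ be the set of cells at distance less than $Q$ from $v$. Let $\zeta$ be the first time that a cell at distance exactly $Q$ from $v$ is occupied. By Lemma B.2(b),
$$\mathbb P(\zeta\le t)\le18^Q\,\frac{(Ct)^{Q-2}}{(Q-2)!}.\tag{5}$$

The set $B$ consists of parts of three sheets that meet only at the junction of $v$. Choose two of them, one of which contains the initial defect. Before $\zeta$, every flip toggles an even number of their triads. So $B$ always contains a defect.

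At an integer time before $\zeta$, take a deepest defect in $B$. The child cones of its cell are empty. Indeed, their cells in $B$ are deeper, and their other cells can be reached only through a cell at distance $Q$ from $v$.

At least five of these cones are attached to the defect's block, and at most one contains $v$. Choose one that does not contain $v$. It has no triple cell of depth at most $L/2$. Forcing makes it an $R$-launch one time unit later with probability at least some $c(R)>0$.

Hence the probability that $K$ contains no $R$-launch at any of the times $1,\dots,t$ is at most $(1-c(R))^t+\mathbb P(\zeta\le t)$. Choose $t$, and then $Q$ by (5), to make this at most $\varepsilon$. Finally choose $L\ge2Q$ large enough for Lemma D.2 with both $1/4$ and $\varepsilon$.

*Selection.* On $\mathcal E$, use the two $R_0$-launches. Otherwise use the first $R$-launch at an integer time in $[1,t]$, if there is one. In each launch, select the first $Q$-primed cone that appears within the time allowed by Lemma D.2. The expected number selected is at least
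$$\tfrac32\,\mathbb P(\mathcal E)+(1-\varepsilon)\big(1-\mathbb P(\mathcal E)-\varepsilon\big)\ge1+\tfrac{\theta}{2}-2\varepsilon=1+\tfrac{\theta}{4}.\qquad∎$$

*Proof of Proposition 4.4.* Fix the constants of Lemma D.3. Let $w(s)$ be the infimum of $\mathbb E|A_s\cap K|$ over all finite $A_0$ and all $Q$-primed cones $K$.

For $s\le T_1$ we have $w(s)\ge \mathrm e^{-3T_1}$, since the defect's three clocks may stay silent. For $s>T_1$, Lemma D.3 and the strong Markov property give
$$w(s)\ge\rho\inf_{s-T_1\le s'\le s-1}w(s').$$
Only expectations are added here, so the two subcones need not evolve independently. Induction on $\lceil s\rceil$ yields $w(s)\ge \mathrm e^{-3T_1}\rho^{\,s/T_1-1}$.

Now let $K$ be an empty cone hanging from an occupied cell. If the block to which $K$ is attached has no defect, the cell is triple. In that case, force a defect of another block to a junction link and flip it, which puts a defect in the required block.

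Next force a defect along the sheet into $K$, until it is adjacent to a triple cell of depth more than $2Q$. This takes a number of flips bounded in terms of $Q$ and $\Lambda$. So $K$ is $Q$-primed at time 1 with probability at least some $c>0$, now depending on $L$. Hence $\mathbb E|A_{s+1}\cap K|\ge c\,w(s)\to\infty$. ∎

## E Proof of Proposition 4.5

The network on the universal cover is now $S$. Identify sets of sites with vectors over $\mathbb F_2$. By Lemma B.1, $A_t=\Phi_tA_0$ for a random linear map $\Phi_t$. For an arc $a$, let $\partial a$ be the set of sites toggled by reversing $a$. Fix a triad $x_0$, and put
$$\mu(t)=\max_a\mathbb E|\Phi_t\partial a|,\qquad \nu(t)=\mathbb E|\Phi_t\{x_0\}| .$$

We first note that *asymmetry can be spread at will*. If $ijk$ is a triad and $\{j,k\}$ is asymmetric, then $X_{ik}X_{kj}\ne X_{ik}X_{jk}$. So either influence or homophily reverses $X_{ij}$. In a negative triad, one influence update creates an asymmetric link. Starting at any defect, we can therefore make the links along any chain of triads asymmetric, and then reverse any prescribed arc at its end.

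**Step 1: superposition.** We show that, for any cone $K$ hanging from an occupied cell $u$,
$$\mathbb E|A_{t+1}\cap K|\ge c\,\mu(t).\tag{6}$$

Take an arc attaining $\mu(t)$, in a cell $v$. The union of $v$ and one of the six cones hanging from it contains at least $\mu(t)/6$ of the resulting defects in expectation. A colour-preserving automorphism moves this union into $K$, with $v$ at depth 1 or 2. So some arc $a$ at depth at most 2 satisfies
$$\mathbb E|\Phi_t\partial a\cap K|\ge\mu(t)/6 .$$

Choose a sequence of updates of bounded length, within distance 2 of $u$, whose last update reverses $a$. Let $\mathcal E_1$ be the event that the marked rings within distance 5 of $u$ during $[0,1]$ are exactly this sequence. Define $\mathcal E_0$ in the same way, with the last update omitted. These events are disjoint, and each has probability at least $c$.

Condition on the other clocks in $[0,1]$, which do not interact with the sequence. Then $A_1$ equals some set $B$ on $\mathcal E_0$, and equals $B+\partial a$ on $\mathcal E_1$. For the subsequent evolution $\Phi$, linearity gives
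$$|\Phi B\cap K|+|\Phi(B+\partial a)\cap K|\ge|\Phi\partial a\cap K| .$$
Taking expectations proves (6).

**Step 2: mass transport.** We show that
$$\mu(t)\ge c\,\nu(t)\ge c.\tag{7}$$
Every update toggles zero or two triads. So $\Phi_t\{x_0\}$ is never empty, and $\nu(t)\ge1$.

For a site $y$, let $D(y)$ be the set of triads $x$ with $y\in\Phi_t\{x\}$. It is almost surely finite by Lemma B.2(b). For a link $e$, let $\partial e$ be the pair of triads through it. By linearity, $y\in\Phi_t\partial e$ if and only if exactly one of these triads is in $D(y)$. Lemma B.2(c) gives
$$\sum_e\mathbb P(y\in\Phi_t\partial e)\ge h\sum_x\mathbb P(y\in\Phi_t\{x\}).$$

Sum over $y$ in a set $F$ of representatives of the $W$-orbits of sites, chosen to contain $x_0$. The action is free and preserves the law of $\Phi_t$, so
$$\sum_{\text{links }e\in F}\mathbb E|\Phi_t\partial e|\ge h\sum_{\text{triads }x\in F}\mathbb E|\Phi_t\{x\}|\ge h\,\nu(t).$$
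The vector $\partial e$ is the sum of $\partial a$ over the two arcs of $e$. So the left side is at most $2|F|\mu(t)$, which proves (7).

**Step 3: growth.** Start from $\{x_0\}$ and fix $M$. The process never dies. By spreading asymmetry, in each unit of time it has probability at least $c(M)>0$ of coming to occupy at least $M$ cells. So the first integer time $\sigma$ with at least $M$ occupied cells is almost surely finite.

Let $U$ be the occupied set at time $\sigma$. In the smallest subtree containing $U$, all leaves belong to $U$, so the degrees of the cells of $U$ sum to at most $2|U|$. Hence at least $4|U|$ empty cones hang from $U$, and they are pairwise non-adjacent.

The Markov property, (6) and (7) now give
$$\nu(t)\ge cM\,\mathbb P(\sigma\le t-1),$$
with $c$ independent of $M$. Thus $\nu(t)\to\infty$. By (7), $\mu(t)\to\infty$, and (6) gives the cone property. ∎
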